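# Toss-up rounds: A short proof that scoring by the middlemost raises the threshold for biased judging in three-round bouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boxing bout can be decided by a majority of scorecards, or by a majority of rounds with each round put to a vote of the judges. Baumann and Singleton (2024) compare these rules in a model with equally able boxers, two fair judges and one partisan judge. Their main result is that, over three rounds, a partisan who sees their favourite losing needs a stronger bias to misreport under the second rule. We give a short proof for every judging error rate $\alpha\in(0,\frac12)$. In each round, the fair judges behave as if they either both copy the partisan's signal or both toss coins. Conditioning on the number of coin-tossing rounds removes $\alpha$ and leaves a few fractions to compare.

## 1. Introduction

Disputed decisions in boxing often turn on a single scorecard, as in the 1999 draw between Lennox Lewis and Evander Holyfield (Lee, Cork and Algranati, 2002). One response is to change the order in which scores are combined. Under *majority judges rule*, each judge names a winner and the majority prevails. Under *majority rounds rule*, the judges vote on each round and the boxer with more rounds wins.

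This note gives a simpler proof of Proposition 1 of Baumann and Singleton (2024). That result concerns three-round bouts with two fair judges and one partisan, who weighs a win for the Blue corner against the backlash from wrongly scored rounds. When the partisan sees Red ahead, the bias needed to make misreporting worthwhile is larger under majority rounds rule.

The original proof computes a posterior over the true score and fills in two tables of sixteen utilities. It extracts five thresholds, with denominators of degree up to twelve in the error rate, and then compares them on a chart.[^1] Our proof solves for none of these thresholds. It splits the rounds at random into *clear* rounds and *toss-ups*, and compares the rules for each number of toss-ups. The error rate affects only the weights on these comparisons, so no polynomial inequality has to be checked.

The model and the critical value are Baumann and Singleton's. Majority rounds rule is also known as consensus scoring, and has been studied empirically in boxing by Algranati and Cork (2000) and in mixed martial arts by Berthet (2024). That the two orders of aggregation can disagree is the Ostrogorski paradox (Rae and Daudt, 1976). Writing a noisy signal as either an exact copy or a fresh coin toss is a standard device in the study of noise stability (O'Donnell, 2014, Section 2.4). We apply it to the two fair judges jointly.

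Section 2 recalls the model, and Section 3 states and discusses the result. Appendix A contains the full proof, which relies on no outside results. Appendix B shows that the comparison can reverse at one information set of a five-round bout.

[^1]: We refer throughout to the arXiv text. We have not seen the appendix of the 2025 journal version, and we know of no other proof.

## 2. The Model

Blue and Red box an odd number $N$ of rounds, with $N=3$ except in Appendix B. The true results $\tau_t\in\{B,R\}$ are independent and uniformly distributed. Each of three judges receives a signal of each $\tau_t$. A signal is wrong with probability $\alpha\in(0,\frac12)$, independently of the true results and of all other errors.

Two judges are **fair**, meaning that they report their signals. The third is **partisan**. This judge observes only their own signals $x=(x_1,\dots,x_N)$ and chooses scores $s_t\in\{B,R\}$ to maximise the expectation of

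$$U=S\,\mathbf 1_{\text{Blue wins}}-\frac1N\sum_{t=1}^N\mathbf 1_{s_t\ne\tau_t},\qquad S\ge0 .$$

The second term is the backlash. Subscripts Jgs and Rds refer to majority judges rule and majority rounds rule. Neither rule depends on the order of the rounds, so $BRR$ stands for any of its rearrangements.

## 3. Analysis, Results, and Discussion

The critical value $\hat S(x)$ is the supremum of the $S$ at which scoring fairly, $s=x$, is optimal for the partisan.

Given $x$, each signal $x_t$ is correct with probability $1-\alpha$. Every round scored against the signal therefore adds $c=(1-2\alpha)/N>0$ to the expected backlash. Awarding Red a round seen for Blue incurs this cost and cannot help Blue under either rule. So we need only consider *gifts*, which are rounds seen for Red and awarded to Blue.

For a non-empty set $A$ of gifts, let the *gain* $\Delta(A)$ be the resulting rise in Blue's probability of winning, given $x$. Fair scoring is optimal exactly when $S\Delta(A)\le c|A|$ for every $A$. Hence

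$$\hat S(x)=\frac{c}{g(x)},\qquad g(x)=\max_A\frac{\Delta(A)}{|A|},\tag{1}$$

where $g(x)=0$ and $\hat S(x)=\infty$ if no gifts can help. Comparing critical values thus amounts to comparing the best gain per gift.

**Proposition 1.** *Consider three-round bouts with two fair judges and one partisan, and let $\alpha\in(0,\frac12)$.*

*(a) If Red won a majority of rounds according to the partisan's signals $x$, then $\hat S_{\rm Rds}(x)>\hat S_{\rm Jgs}(x)$.*

*(b) Fix any true result $\tau$, in particular one in which Red won a majority of rounds. The critical value up to which the partisan scores that bout fairly, whatever signals arise, is strictly higher under majority rounds rule than under majority judges rule.*

*Sketch of Proof.* Given $x$, the fair judges' scores can be generated by making each round a toss-up with probability $4\alpha(1-\alpha)$. They toss independent coins in the toss-ups and copy $x$ elsewhere. Suppose $x$ favours Red. For each number of toss-ups, turning the partisan's card under majority judges rule gains at least as much per gift as any gifts do under majority rounds rule. With two toss-ups it gains strictly more. Averaging and applying (1) gives (a), and the same bounds give (b). The full proof is in Appendix A.

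Baumann and Singleton word their proposition in terms of the true result. The partisan cannot observe that result, and what their appendix compares is the critical values at $BRR$ and $RRR$, which is part (a). Part (b) supplies the statement conditional on the true result. The inequality cannot hold separately at every $x$ that may accompany a true Red win, because at $x=BBR$ the partisan's card already favours Blue and $\hat S_{\rm Jgs}(x)=\infty$.

Their Table A1 also treats the two fair scorecards as independent given $x$. It uses $2C(1-C)$ for the probability that they disagree, where $C$ is the probability that a given fair card favours Blue. In the model the cards are correlated, since they reflect the same true rounds, and our proof uses the exact probability. In the notation of Appendix A.1, $C=\mathbb E[p]$, and by concavity the exact probability satisfies

$$\mathbb E[2p(1-p)]\le 2C(1-C).$$

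Their expression can only lower $\hat S_{\rm Jgs}$, so Proposition 1 holds for their version of the calculation as well.

## Appendix A. Full proof of Proposition 1

Condition on $x$, which leaves the rounds independent, and put $a=\alpha(1-\alpha)$. In round $t$, both fair judges contradict $x_t$ with probability $(1-\alpha)\alpha^2+\alpha(1-\alpha)^2=a$. They give the scores $(B,R)$ with probability $a$ whatever $\tau_t$ is, and likewise $(R,B)$. So each of the three pairs of scores other than $(x_t,x_t)$ has probability $a$.

Since $0<4a<1$, we obtain the same joint distribution by treating the rounds independently as follows.

- With probability $4a$, the round is a **toss-up**: each fair judge scores it by an independent fair coin.
- Otherwise, the round is **clear**: both fair judges score $x_t$.

The partisan does not observe these labels. Let $K$ be the number of toss-ups. It is $\text{Binomial}(3,4a)$ for every $x$, and given $K$, all sets of $K$ rounds are equally likely to be the toss-ups. We will establish the entries of Table A1.

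**Table A1.** Gain per gift, conditional on the number of toss-ups

| Row | Rule | Signals | Gifts | $K=0$ | $K=1$ | $K=2$ | $K=3$ |
|---|---|---|---|---|---|---|---|
| 1 | Judges | $BRR$ | one | $0$ | $1/3$ | $3/8$ | $1/2$ |
| 2 | Rounds | any | any | $0$ | $\le 1/6$ | $\le 1/3$ | $\le 1/2$ |
| 3 | Judges | $RRR$ | two | $0$ | $0$ | $3/16$ | $1/4$ |
| 4 | Rounds | $RRR$ | any | $0$ | $0$ | $\le 1/6$ | $\le 1/4$ |

### A.1 Majority Judges Rule

One gift at $BRR$, or two at $RRR$, turn the partisan's card from Red to Blue. This changes the result exactly when the two fair cards name different winners. Given the set of toss-ups, those cards are independent and each favours Blue with the same probability $p$. They therefore disagree with probability $2p(1-p)$.

- If $K=3$, then $p=\frac12$ and the gain is $\frac12$.
- If $K=2$, then $p=\frac34$ or $p=\frac14$, according to whether the clear round is $B$ or $R$. Either way the gain is $\frac38$.
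- If $K\le1$, then $p=0$ unless $x=BRR$ and one of its two $R$ rounds is a toss-up. At $BRR$ with $K=1$, this happens with probability $\frac23$ and gives $p=\frac12$, so the gain is $\frac13$.

Dividing by the number of gifts gives rows 1 and 3.

### A.2 Majority Rounds Rule

The partisan decides a round only when the fair judges split. This never happens in a clear round, and happens with probability $\frac12$ in a toss-up.

Fix a set $A$ of gifts and the set of toss-ups, and let $i$ be the number of gifts that fall on toss-ups. The result can change only if the fair judges split in one of these $i$ rounds, so the gain is at most $i/2$. Since $\mathbb E[i\mid K]=|A|K/3$, the gain per gift given $K$ is at most $K/6$. This is row 2.

Now let $x=RRR$. Red takes every clear round, so there is no gain if $K\le1$. Blue takes a toss-up with probability $\frac34$ if it is gifted and $\frac14$ if not. Blue's probability of taking at least two rounds is therefore

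$$\begin{aligned}
K=2:&\quad \tfrac1{16},\ \tfrac3{16},\ \tfrac9{16} &&\text{for } i=0,1,2;\\[2pt]
K=3:&\quad \tfrac{10}{64},\ \tfrac{22}{64},\ \tfrac{42}{64},\ \tfrac{54}{64} &&\text{for } i=0,1,2,3.
\end{aligned}$$

Here $\frac{10}{64}=3\cdot\frac1{16}\cdot\frac34+\frac1{64}$ and $\frac{22}{64}=\frac34\cdot\frac7{16}+\frac14\cdot\frac1{16}$, and the last two values follow by exchanging the colours. In both lists, entry $i$ exceeds entry $0$ by at most $i/4$. Averaging over $i$ as before bounds the gain per gift by $K/12$. This is row 4.

In Table A1, row 1 is at least row 2, and row 3 is at least row 4, in every column. Both comparisons are strict at $K=2$, which has positive probability. Averaging over $K$ gives

$$g_{\rm Jgs}(BRR)>\max_x g_{\rm Rds}(x),\qquad g_{\rm Jgs}(RRR)>g_{\rm Rds}(RRR).$$

By (1), these inequalities prove (a). Every $x$ has positive probability under every $\tau$, so the critical value in (b) is $\min_x\hat S(x)=c/\max_x g(x)$. The first inequality therefore also proves (b). ∎

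## Appendix B. Five-round bouts

The restriction to three rounds matters for part (a). Take $N=5$ and $x=RRRRR$, and generate the fair scores as in Appendix A. Neither rule offers any gain unless $K\ge3$. Condition on $K=3$.

- Under majority judges rule, at least three gifts are needed and $p=\frac18$. The best gain per gift is $\frac13\cdot2\cdot\frac18\cdot\frac78=\frac{35}{480}$.
- Under majority rounds rule, five gifts raise Blue's probability of winning from $\frac1{64}$ to $\frac{27}{64}$. The gain per gift is $\frac15\cdot\frac{26}{64}=\frac{39}{480}$.

As $\alpha\to0$, we have $\Pr(K\ge4)/\Pr(K=3)\to0$. Hence $\hat S_{\rm Rds}(RRRRR)<\hat S_{\rm Jgs}(RRRRR)$ for all sufficiently small $\alpha$. This concerns a single, very one-sided information set, and does not conflict with Baumann and Singleton's simulations of longer bouts.
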